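# Rippled Schrödinger Mechanisms: Sharp Optimality Rates for Differential Privacy at Small Sensitivity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Alghamdi et al. proved that, under many compositions, the Schrödinger mechanism is more private than any other fixed regular noise density of the same cost, once the sensitivity $s$ is below a threshold that depends on that density. We compare it instead with the best of all mechanisms at each $s$. For a larger class of costs, we prove that its privacy loss per query, which is of order $s^2$, exceeds the optimum by an amount of order between $s^6$ and $s^4$. Both exponents are sharp. For the cost $|x|^\alpha$, the excess is asymptotic to a constant times $s^{\min(4+\alpha,6)}$. We identify this constant and give matching constructions. In particular, the optimum for unit variance is $s^2/2-s^6/192+o(s^6)$, and the Airy mechanism is improved at order $s^5$ by a ripple of period $s$.**

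## I. Introduction

A mechanism satisfying differential privacy (DP) [1] is typically run many times on the same data. For a fixed mechanism $M=(M_x)_{x\in\mathbb R}$, where $M_x$ is the law of the output $Y$ on input $x$, the privacy parameter $\varepsilon$ then grows linearly with the number of queries. At sensitivity $s$, the growth rate is governed by the worst-case KL-divergence
$$K_s(M):=\sup_{|x-x'|\le s}D(M_x\|M_{x'}).$$
Given a cost function $c$ and a budget $C$, call $M$ *feasible* if $\mathbb E_{M_x}[c(Y-x)]\le C$ for all $x$. The design problem of [2] is to find
$$K_s^\star:=\inf\{K_s(M): M\text{ feasible}\}.$$

Alghamdi, Asoodeh, Calmon, Gomez, Kosut and Sankar [3] studied small $s$. Their *Schrödinger mechanism* adds noise whose probability density function (PDF) $p$ is the squared ground state of a Schrödinger operator. Their main result [3, Theorem 3] says that, for each sufficiently regular feasible PDF $q\ne p$, there is a threshold $s(q)>0$ below which $p$ is more private than $q$. Since $s(q)$ is not controlled, the theorem gives no lower bound on $K_s^\star$ at any $s$. A designer knows $s$, however, and may tailor the mechanism to it.

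We determine the size of the *optimality gap*
$$G(s):=K_s(p)-K_s^\star .$$
The results, as $s\to0^+$, are as follows.

| Cost | Gap | Result |
|---|---|---|
| Any cost in Assumption 1 | $\gamma s^6\le G(s)\le As^4$ | Theorem 1 |
| $x^2$ plus a Cantor function | $G(s)\ne o(s^4)$ | Proposition 4 |
| Smooth, including $\lvert x\rvert^\alpha$ with $\alpha\ge2$ | $G(s)\sim\kappa s^6$ | Theorem 2 |
| $\lvert x\rvert^\alpha$ with $0<\alpha<2$ | $G(s)\sim\kappa_\alpha s^{4+\alpha}$ | Theorem 3 |

The expansion of KL-divergence in terms of Fisher information, used in [3], is not uniform over densities that vary on the scale $s$. Such densities turn out to be the relevant competitors. We therefore bound the divergence directly by the quadratic form of a Schrödinger operator on lattices of mesh $s$.

### A. Related Work and Contributions

The problem $K_s^\star$, its reduction to additive noise, and its numerical solution by cactus mechanisms are due to [2]. That paper observed numerically that Gaussian noise is suboptimal, with a gap that becomes hard to see for small $s$. Gilani et al. [4] extended the numerical approach to Rényi DP. The link between minimal Fisher information and the Schrödinger equation appears in [5]; see also [6]. Recent work on the optimality of Gaussian noise concerns a single release or high dimension [7], [8].

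Apart from [3], the closest work is that of Pääkkönen [9]. It treats maximal $\alpha$-leakage of a binary secret under the cost $|x|$. Using a decomposition into lattice cosets and compactness of piecewise-linear interpolants, it obtains the leading-order optimum and convergence of the optimizers to the Airy density. We use both devices. That problem has a single shift, whereas ours has every shift in $[-s,s]$, and the intermediate shifts determine $\kappa_\alpha$.

Relative to these works, we:

1. prove optimality uniformly over all mechanisms, including non-additive and $s$-dependent ones, at a sharp rate;
2. prove a stability inequality that implies [3, Theorem 3] under weaker hypotheses and quantifies $s(q)$;
3. find the leading term of $G(s)$ for every smooth cost and every power cost.

Several other ideas have precedents. A modulation of period $s$ is present in the staircase mechanism [10]. Spectral convergence of lattice Schrödinger operators is studied in [11]. Splitting off an approximate eigenvector is standard in perturbation theory [12], and our oscillating test functions are those of two-scale convergence [13]. We prove the versions that we need.

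As in [3], queries are scalar and the number of compositions tends to infinity first. The constants in Theorem 1 come from a compactness argument and are not explicit.

### B. Notation and Assumptions

We write $T_af=f(\cdot-a)$ and $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$. The norm $\|\cdot\|$ is that of $L^2(\mathbb R)$ or $L^2[0,1]$. A PDF $q$ is identified with the mechanism that adds noise drawn from $q$, so $K_s(q)=\sup_{|a|\le s}D(q\|T_aq)$.

The letters $A,\gamma$ denote positive constants, and $\Pi(x)$ denotes a bound of the form $A(1+|x|)^N$. They may change between occurrences, but never depend on $s$ or on a competing mechanism. We write $O(s^\infty)$ for a quantity that is $O(s^k)$ for every $k$.

**Assumption 1.** *The cost $c$ is even, continuous, nondecreasing on $[0,\infty)$ and unbounded, with $c(0)=0$ and $c\le\Pi$.*

This is weaker than [3, Assumption 1]. We drop conditions 6)–8) there, and condition 9), applied repeatedly to dilation by 2, implies $c\le\Pi$. We call $c$ *smooth* if, in addition, $c\in C^2$, $c''$ is locally absolutely continuous, and $\int_0^{|x|}|c'''|\le\Pi(x)$.

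Fix $\theta>0$. The operator $-d^2/dx^2+\theta c$ has simple eigenvalues $E=E_0<E_1<\cdots$ and an orthonormal basis of eigenfunctions $y_j$. Its ground state $y=y_0$ is positive and even (see [14, Ch. 2, Theorems 3.1 and 3.5] and [3, Lemma 1]). On the form domain $\mathcal V=\{z\in H^1(\mathbb R):\int cz^2<\infty\}$, we thus have
$$\mathcal E(z):=\int (z')^2+(\theta c-E)z^2=\sum_{j\ge1}(E_j-E)\Big(\int zy_j\Big)^2. \tag{1}$$
Following [3], we set $p=y^2$ and $C=\int cp$. We also put $\ell=\log p$. The Fisher information of $p$ is
$$I=4\|y'\|^2=-\int p\,\ell''=4(E-\theta C).$$

## II. From DP to the Optimality Gap

Let $\varepsilon_{n,s}(M,\delta)$ be the infimum of those $\varepsilon\ge0$ for which
$$\Big(\prod_{i=1}^nM_{x_i}\Big)(B)\le e^\varepsilon\Big(\prod_{i=1}^nM_{x_i'}\Big)(B)+\delta$$
for all Borel sets $B$ and all inputs with $|x_i-x_i'|\le s$. The next statement is essentially [2, Theorem 1] together with [3, Theorem 1]. Appendix A proves it under our hypotheses.

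**Proposition 1.** *The value $K_s^\star$ is the infimum of $K_s(q)$ over feasible PDFs $q$. For every mechanism $M$ and $\delta\in(0,1)$,*
$$\liminf_{n\to\infty}\varepsilon_{n,s}(M,\delta)/n\ge K_s(M).$$
*The limit exists and equals $K_s(M)$ if the log-likelihood ratios of inputs at distance at most $s$ have uniformly bounded variance.*

The variance condition holds for $p$ and for every density constructed below, since their tails decay exponentially and their log-likelihood ratios are polynomially bounded. Thus $G(s)$ is the largest possible saving in $\varepsilon$ per query over the Schrödinger mechanism.

## III. From KL-Divergence to a Lattice Schrödinger Operator

### A. The Lattice Operator

Define
$$\nabla f=\frac{T_{-s}f-f}{s},\qquad \Delta f=\frac{T_{-s}f-2f+T_sf}{s^2},\qquad \langle f\rangle_t=s\sum_{j\in\mathbb Z}f(s(t+j)).$$
For integrable $f$, the function $t\mapsto\langle f\rangle_t$ has period 1, mean $\int f$, and $k$-th Fourier coefficient $\hat f(2\pi k/s)$.

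**Lemma 1.** *Let $\rho(u)=e^u-4e^{u/2}+u+3$. For $q_0,q_1>0$ and $u\in\mathbb R$,*
$$(q_1-q_0)\log\frac{q_1}{q_0}\ge4(\sqrt{q_1}-\sqrt{q_0})^2-q_0\rho(u)-q_1\rho(-u),$$
*with equality when $e^u=q_1/q_0$.*

*Proof.* The $u$-derivative of the right side is $(e^{u/2}-1)^2(q_1e^{-u}-q_0)$. The maximum is therefore at $e^u=q_1/q_0$, where substitution gives equality. ∎

Taking $u=0$ and averaging $D(q\|T_aq)$ and $D(q\|T_{-a}q)$ gives
$$2\|\sqrt q-T_a\sqrt q\|^2\le K_s(q)\qquad(|a|\le s). \tag{2}$$

A better choice makes the inequality almost exact at $p$. Let $u_s=s\nabla\ell$ wherever $|s\nabla\ell|\le s^{3/4}$, and let $u_s=0$ elsewhere. Fix $\nu\in\mathbb R$, which is zero except in the proof of Theorem 2. Put
$$W_s(x)=-\frac{\rho(u_s(x))+\rho(-u_s(x-s))}{4s^2},\qquad v_s=(\theta+\nu s^2)c+W_s-\lambda_s,$$
$$Q_t(w)=\langle(\nabla w)^2+v_sw^2\rangle_t,\qquad Q(w)=\int_0^1Q_t(w)\,dt,$$
where the constant $\lambda_s$ is chosen so that $Q(y)=0$.

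**Proposition 2.** *For small $s$, uniformly over feasible PDFs $q$,*
$$K_s(q)-K_s(p)\ge2s^2Q(\sqrt q)-O(s^\infty).$$

### B. Uniform Optimality of the Schrödinger Mechanism

A spectral gap for the forms $Q_t$ yields our main inequality.

**Theorem 1.** *Under Assumption 1, there are $A,\gamma,s_0>0$, depending only on $c$ and $\theta$, such that for all $0<s\le s_0$ and every feasible PDF $q$,*
$$K_s(q)\ge K_s(p)+\gamma s^2\|\sqrt q-\sqrt p\|^2-As^4. \tag{3}$$
*Moreover,*
$$\gamma s^6\le G(s)\le As^4. \tag{4}$$

Since $K_s(p)\sim Is^2/2$, Proposition 1 turns this into a statement about DP.

**Corollary 1.** *For small $s$, every feasible mechanism $M$ and every $\delta\in(0,1)$,*
$$\limsup_{n\to\infty}\frac{\varepsilon_{n,s}(p,\delta)}{\varepsilon_{n,s}(M,\delta)}\le\frac{K_s(p)}{K_s(M)}\le1+As^2.$$
*If $M$ is additive with PDF $q$, the middle ratio is less than 1 whenever $s<\gamma\|\sqrt q-\sqrt p\|$.*

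The last assertion contains [3, Theorem 3], with no regularity assumption on $q$. By (3), every PDF attaining $K_s^\star$ also lies within Hellinger distance $O(s)$ of $p$.

### C. The Rippled Schrödinger Mechanism

A factor of period $s$ cancels from the likelihood ratio at the shift $s$. Such a factor can move mass toward lattices on which the cost is lower. The possible saving is measured by
$$\Omega_s(t):=\langle cp\rangle_t-C.$$
A smaller shift $s\tau$ does detect the factor, but it has about $Is^2(1-\tau^2)/2$ of divergence to spare.

**Definition 1.** A real sequence $b=(b_k)_{k\ge1}$ is *admissible* if
$$\sum_{k\ge1}b_k^2(1-\cos2\pi k\tau)\le1-\tau^2\qquad\text{for all }\tau\in[0,1]. \tag{5}$$
It is *strictly admissible* if it is finitely supported and $b/\sqrt\omega$ is admissible for some $\omega\in(0,1)$.

**Lemma 2.** *Admissible sequences satisfy $\sum b_k^2\le5/12$. The sequence $(1/\sqrt3,0,0,\dots)$ is admissible.*

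*Proof.* For the first claim, average (5) over $[1/2,1]$. For the second, the case $\tau\le1/\sqrt3$ is immediate. Otherwise $1+\tau>\pi/2$, and the elementary bound $\sin^2x\le3x/4$ for $x\ge0$ gives
$$1-\cos2\pi\tau=2\sin^2\pi(1-\tau)\le\tfrac{3\pi}2(1-\tau)\le3(1-\tau^2).\qquad∎$$

**Definition 2.** Let $b$ be strictly admissible and $g(t)=\sum b_k\cos2\pi kt$. Fix an even $\psi\in C_c^\infty$ with $\int\psi=0$ and $\int c\psi=1$. The *rippled Schrödinger mechanism* has PDF
$$q_s(x)=Z^{-1}\big(p(x)+\eta\psi(x)\big)\big(1+s\sqrt I\,g(x/s)\big),$$
where $Z$ and $\eta$ are determined by $\int q_s=1$ and $\int cq_s=C$.

**Proposition 3.** *For small $s$, the PDF $q_s$ is well defined, and*
$$K_s(q_s)=K_s(p)+2\theta\sqrt I\,s^3\int_0^1g\,\Omega_s+O(s^6).$$

This construction shows that the exponent 4 in Theorem 1 is best possible, even within the class of costs in [3].

**Proposition 4.** *Let $c(x)=x^2+F(\min(|x|,1))$, where $F$ is the Cantor function. Then $\limsup_{s\to0^+}G(s)/s^4>0$.*

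## IV. From the Lattice Operator to Exact Constants

### A. Smooth costs: improving on Gaussian

For smooth $c$, let $U=-\frac1{48}(\ell''''+p''''/p)$ and
$$\kappa:=2\max\Big\{-2\int Uyz-\mathcal E(z)\ :\ z\in\mathcal V,\ \int yz=\int cyz=0\Big\}. \tag{6}$$

**Theorem 2.** *If $c$ is smooth, then $\kappa>0$ and $G(s)=(\kappa+o(1))s^6$.*

**Proposition 5.** *For $c(x)=x^2$ and $C=\sigma^2$,*
$$K_s^\star=\frac{s^2}{2\sigma^2}-\frac{s^6}{192\sigma^6}+o(s^6).$$
*For $\sigma=1$, this expansion is attained by $\varphi(x)\big(1+\frac{s^2}{96}(x^4-6x^2+3)\big)$, where $\varphi$ is the standard Gaussian PDF.*

### B. Subquadratic power costs: improving on Airy

For $0<\alpha<2$, define
$$\Lambda_\alpha:=\sup_{b\text{ admissible}}\ \sum_{k\ge1}\frac{b_k}{k^{1+\alpha}},\qquad \beta_\alpha:=\frac{4\,\Gamma(1+\alpha)\sin(\pi\alpha/2)}{(2\pi)^{1+\alpha}}\,p(0).$$
We have no closed form for the value $\Lambda_\alpha$ of this convex program. Lemma 2 and Cauchy–Schwarz give
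$$1/\sqrt3\le\Lambda_\alpha\le\sqrt{5\zeta(2+2\alpha)/12}. \tag{7}$$

**Theorem 3.** *If $c(x)=|x|^\alpha$ with $0<\alpha<2$, then*
$$G(s)=(\kappa_\alpha+o(1))s^{4+\alpha},\qquad\kappa_\alpha=\theta\sqrt I\,\beta_\alpha\Lambda_\alpha>0.$$
*Rippled Schrödinger mechanisms come arbitrarily close to the constant $\kappa_\alpha$.*

For $\alpha=1$ and $C=1$, the density $p$ is the Airy density. Let $a_1'\approx-1.01879$ be the first zero of $\mathsf{Ai}'$. By [3, Definition 4 and Appendix H], $p(0)=1/3$, $\theta=(2|a_1'|/3)^3$ and $E=3\theta/2$, so $I=2\theta$. Substituting and rescaling gives the following.

**Corollary 2.** *For $c(x)=|x|$ and any budget $C>0$, the gap of the Airy mechanism is $(\kappa_{\mathsf{Ai}}+o(1))(s/C)^5$, where*
$$\kappa_{\mathsf{Ai}}=\frac{\Lambda_1}{6\pi^2}\Big(\frac{16|a_1'|^3}{27}\Big)^{3/2}\in(0.0048,\ 0.0057).$$

By (7), the single cosine $g(t)=0.575\cos2\pi t$ already closes at least 85% of this gap as $s\to0^+$.

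## Appendix A: Proof of Proposition 1

Let $M$ be feasible with $K_s(M)<\infty$, and let $P_x=T_{-x}M_x$ be its noise law at $x$. Then $D(P_x\|T_aP_{x+a})\le K_s(M)$ for $|a|\le s$. The averages $\frac1{2k}\int_{-k}^kP_x\,dx$ have cost at most $C$, so they are tight. A subsequence converges weakly to a law $P$ of cost at most $C$. Shifting the averaging interval by $a$ does not change the limit. Joint convexity and lower semicontinuity of $D$ give $D(P\|T_aP)\le K_s(M)$.

If $B$ is Lebesgue-null, Fubini's theorem gives $T_aP(B)=0$ for some $|a|\le s$, so $P(B)=0$. Thus $P$ has a PDF, which proves the first claim. Also, if $K_s(q)<\infty$, the set $\{q>0\}$ is invariant under small shifts up to null sets. We may therefore take such a $q$ to be positive everywhere.

Next, fix $|x-x'|\le s$ and $0<r<r'<D(M_x\|M_{x'})$. Let $B_n$ be the event that the log-likelihood ratio of $n$ independent outputs, which may be $+\infty$, exceeds $nr'$. The law of large numbers gives $M_x^{\otimes n}(B_n)\to1$, while $M_{x'}^{\otimes n}(B_n)\le e^{-nr'}$. Hence $\varepsilon_{n,s}(M,\delta)\ge nr$ for large $n$.

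Finally, suppose the variances are at most $V$. By Chebyshev's inequality, the total log-likelihood ratio exceeds $nK_s(M)+\sqrt{nV/\delta}$ with probability at most $\delta$, for any allowed inputs. This threshold therefore bounds $\varepsilon_{n,s}(M,\delta)$ from above. ∎

## Appendix B: Auxiliary Lemmas

**Lemma 3.**

*(a) We have $y=O(e^{-|x|})$ and $|\ell'|+|\ell''|\le\Pi$. For large $|x|$,*
$$0\le\theta c-E\le(\ell')^2/4,\qquad|\ell''|\le(\ell')^2/2.$$

*(b) On $[x-1,x+1]$, the total variation of $\ell''$ is at most $\Pi(x)$. The suprema and total variations of $y''$, $p''$ and $cp$ there are at most $\Pi(x)e^{-|x|}$.*

*(c) If $c$ is smooth, then $y,p,\ell\in C^4$. Up to order four, the derivatives of $\ell$ are bounded by $\Pi$, and those of $y,p$ by $\Pi e^{-|x|}$.*

*Proof.* Put $v=\theta c-E$ and choose $x_0>0$ with $v(x_0)\ge1$. On $[x_0,\infty)$, the equation $y''=vy$ makes $y$ convex. Being square-integrable, $y$ decreases to zero, and $y'\to0$. Hence
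$$y'(x)^2=\int_x^\infty v\cdot(-p')\ge v(x)p(x).$$
So $(\ell')^2/4\ge v\ge1$, which gives the decay of $y$. Taylor's theorem gives
$$0<y(x+1)\le y(x)+y'(x)+\tfrac12v(x+1)y(x),$$
so $|\ell'|\le\Pi$. The remaining claims follow from the monotonicity of $c$ and the identities
$$y''=vy,\qquad\ell''=2v-(\ell')^2/2,\qquad p''=(\ell''+(\ell')^2)p,$$
differentiated twice in the smooth case. ∎

In the next two lemmas, $\psi\in C_c^\infty$ is fixed and even, with $\int\psi=0$. For small $|\eta|$, the function $p_\eta=p+\eta\psi$ is a positive PDF. Put $\ell_\eta=\log p_\eta$ and $d(a,\eta)=D(p_\eta\|T_ap_\eta)$. The perturbation lives on a fixed compact set, so the bounds of Lemma 3 on $p,\ell$ hold uniformly for $p_\eta,\ell_\eta$. Define a linear functional on $C_c^\infty$ by
$$\mathcal L(\psi)=-\frac1{24}\int\big(\psi''\ell''+p''(\psi/p)''\big).$$

**Lemma 4.** *For small $s$ and $|\eta|$, we have $K_s(p_\eta)=d(s,\eta)$. Also, $K_s(p)=Is^2/2+O(s^4)$. As $(s,\eta)\to0$,*
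$$K_s(p_\eta)-K_s(p)=-2\theta s^2\eta\int c\psi+\Big(2\mathcal E\big(\tfrac\psi{2y}\big)+o(1)\Big)s^2\eta^2+(\mathcal L(\psi)+o(1))s^4\eta.$$

*Proof.* The function $d$ is even in $a$. Lemma 3 justifies differentiation under the integral, giving
$$\partial_a^2d=-\int p_\eta(x+a)\ell_\eta''(x)\,dx,\qquad\partial_a^4d=-\int p_\eta''(x+a)\ell_\eta''(x)\,dx.$$
The first expression is continuous and equals $I>0$ at the origin. So $d(\cdot,\eta)$ increases on $[0,s]$, which proves the first claim. With $I_\eta$ the Fisher information of $p_\eta$, Taylor's formula reads
$$d(s,\eta)=\frac{s^2}2I_\eta+\frac16\int_0^s(s-a)^3\,\partial_a^4d(a,\eta)\,da.$$
The derivative $\partial_\eta\partial_a^4d$ is continuous and equals $24\mathcal L(\psi)$ at the origin. Finally, (1) gives
$$\frac{I_\eta-I}4+\theta\eta\int c\psi=\mathcal E(\sqrt{p_\eta})=\mathcal E(\sqrt{p_\eta}-y)=\eta^2\mathcal E\big(\tfrac\psi{2y}\big)+O(|\eta|^3).\qquad∎$$

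**Lemma 5.** *Uniformly in $t$ and small $|\eta|$,*
$$\langle p_\eta\rangle_t=1+O(s^3),\qquad\langle\nabla p_\eta\nabla\ell_\eta\rangle_t=\frac{2d(s,\eta)}{s^2}+O(s^3),\qquad\Omega_s(t)=O(s).$$
*For smooth $c$, the first two errors are $O(s^4)$ and $\Omega_s=o(s^3)$. For $c=|x|^\alpha$ with $0<\alpha<2$, uniformly in $t$,*
$$\Omega_s(t)=-\beta_\alpha s^{1+\alpha}\sum_{k\ge1}\frac{\cos2\pi kt}{k^{1+\alpha}}+o(s^{1+\alpha}). \tag{8}$$

*Proof.* We omit the subscript $\eta$. Since $p''$ has bounded variation, $\hat p(\xi)=O(|\xi|^{-3})$. Summing the Fourier series of $\langle p\rangle_t$ gives the first estimate. The third is the Riemann-sum bound for the function $cp$, which has bounded variation. For smooth $c$, both $p''''$ and $(cp)'''$ are integrable. Then $\hat p=O(|\xi|^{-4})$ and $\widehat{cp}=o(|\xi|^{-3})$, which improves these two estimates as stated.

For the second estimate, consider a lattice cell $J=[x,x+s]$. We have
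$$s\nabla p(x)\nabla\ell(x)=\int_Jp'\ell'-\frac1{2s}\iint_{J^2}(p'(u)-p'(u'))(\ell'(u)-\ell'(u'))\,du\,du'.$$
By the mean value theorem, the subtracted term equals $\frac{s^2}{12}\int_Jp''\ell''$ up to an error of at most
$$As^3\Big(\sup_J|p''|\operatorname{Var}_J\ell''+\sup_J|\ell''|\operatorname{Var}_Jp''\Big),$$
where $\operatorname{Var}_J$ is total variation on $J$. These errors sum to $O(s^3)$ by Lemma 3(b). For smooth $c$, expand both quantities about the midpoint of $J$. The odd terms integrate to zero, so the error per cell is at most $s^5\Pi(x)e^{-|x|}$, and these sum to $O(s^4)$. Thus $\langle\nabla p\nabla\ell\rangle_t$ is constant in $t$ up to the stated error. Its mean is $(d(s,\eta)+d(-s,\eta))/s^2$.

To prove (8), put $f=p-p(0)(1+|x|)e^{-|x|}$. Then $f\in C^2$, $f(0)=f'(0)=0$, and $f'''=O(1+|x|^{\alpha-1})$ near zero. The $j$-th derivative of $|x|^\alpha f$ is therefore $O(|x|^{\alpha+2-j})$ near zero for $j\le3$. So $|x|^\alpha f$ has three integrable derivatives, and its Fourier transform is $O(|\xi|^{-3})$. The transform of $|x|^re^{-|x|}$ is $2\Gamma(1+r)\operatorname{Re}(1+i\xi)^{-1-r}$. Using this with $r=\alpha$ and $r=\alpha+1$ yields
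$$\widehat{cp}(\xi)=-\big(2\Gamma(1+\alpha)\sin(\pi\alpha/2)\,p(0)+o(1)\big)|\xi|^{-1-\alpha}.$$
Substitute this into $\Omega_s(t)=2\sum_{k\ge1}\widehat{cp}(2\pi k/s)\cos2\pi kt$. ∎

## Appendix C: Proof of Proposition 2 and Lattice Estimates

By Lemma 3, there is a fixed $N$ such that $s|\ell'|\le s^{3/4}$ on $|x|\le R_s+1$ for small $s$, where $R_s=s^{-1/N}$. For $|x|\le R_s$, the cutoff therefore affects neither $u_s(x)$ nor $u_s(x-s)$.

*Proof of Proposition 2.* We may assume $K_s(q)<\infty$. Summing Lemma 1 along a lattice, with $u=u_s(x)$, gives for almost every $t$
$$\tfrac14\langle\nabla q\,\nabla\log q\rangle_t\ge\langle(\nabla\sqrt q)^2+W_sq\rangle_t. \tag{9}$$
For $q=p$, equality holds on every edge with $|x|\le R_s$. On any other edge the defect is at most $\frac14\nabla p\nabla\ell\le\Pi e^{-|x|}$. So for $q=p$, (9) is an equality up to $O(s^\infty)$, uniformly in $t$.

The left side of (9) integrates over $t$ to
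$$\frac{D(q\|T_sq)+D(q\|T_{-s}q)}{4s^2}\le\frac{K_s(q)}{2s^2},$$
with equality for $p$ by Lemma 4. Subtract the relation for $p$ from that for $q$, and use $\int cq\le\int cp$ and $Q(y)=0$. ∎

Define
$$r_s=-\Delta y+v_sy,\qquad e_s=\sup_t\langle|r_s|\rangle_t,\qquad h_s(t)=Q_t(y)=\langle yr_s\rangle_t.$$
By the choice of $\lambda_s$, the function $h_s$ has mean zero.

**Lemma 6.**

*(a) We have $\|W_s\|_\infty\to0$, $\lambda_s\to E$, $e_s=O(s)$, and $h_s=\theta\Omega_s+O(s^3)$ uniformly.*

*(b) If $c=|x|^\alpha$ with $0<\alpha<2$, then $e_s^2=o(s^{2+\alpha})$.*

*(c) If $c$ is smooth, then $\|h_s\|_\infty=o(s^3)$ and $|r_s|\le s^2\Pi e^{-|x|}$. For some constant $k_0$, we have $s^{-2}r_s\to(U+\nu c-k_0)y$ locally uniformly.*

*Proof.* Near zero, $\rho(u)=u^3/12+u^4/32+O(|u|^5)$. Hence $\|W_s\|_\infty=O(s^{1/4})$. For $|x|\le R_s$, the two arguments of $\rho$ in $W_s(x)$ are $\pm s\ell'(x)+\frac{s^2}2\ell''(x_\pm)$, with $|x_\pm-x|\le s$. Their leading cubic terms cancel, so
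$$|W_s|\le s^2\Pi,\qquad s^{-2}W_s\to-\frac{(\ell')^2\ell''}{16}-\frac{(\ell')^4}{64}\quad\text{locally uniformly}. \tag{10}$$
The bound also holds for $|x|>R_s$, because there $s^2|x|^{2N}\ge1$.

Write $r_s=\tilde r_s-(\lambda_s-E)y$, where
$$\tilde r_s=y''-\Delta y+(\nu s^2c+W_s)y.$$
Since $\int yr_s=0$, we have $\lambda_s-E=\int y\tilde r_s$. Together with (10), this gives
$$e_s+|\lambda_s-E|\le A\sup_t\langle|y''-\Delta y|\rangle_t+As^2.$$
Now $\Delta y(x)=\int_{-1}^1(1-|u|)y''(x+su)\,du$. Thus $|y''-\Delta y|(x)$ is at most the variation of $y''$ on $[x-s,x+s]$, and the right side above is $O(s)$.

The near-equality in (9) gives
$$h_s(t)=\tfrac14\langle\nabla p\nabla\ell\rangle_t+(\theta+\nu s^2)\langle cp\rangle_t-\lambda_s\langle p\rangle_t+O(s^\infty).$$
Subtracting the mean and applying Lemma 5 proves the claims about $h_s$ in (a) and (c).

For (b), use $y''=(\theta|x|^\alpha-E)y$. The difference $|y''-\Delta y|$ is at most $As^\alpha$ for $|x|\le2s$. By Taylor's theorem, it is at most $As^2|x|^{\alpha-2}e^{-|x|/2}$ elsewhere. Summing gives $e_s=O(s^{1+\alpha}+s^2\log(1/s))$, which suffices.

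For (c), we have $(y''-\Delta y)(x)=-\frac{s^2}{12}y''''(x')$ for some $|x'-x|\le s$. Combine this with (10) and the identity
$$\ell''''+\frac{p''''}p=\frac{4y''''}y+3(\ell')^2\ell''+\frac34(\ell')^4,$$
which follows by differentiating $p=e^\ell$ and $y=e^{\ell/2}$. We obtain $|\tilde r_s|\le s^2\Pi e^{-|x|}$ and $s^{-2}\tilde r_s\to(U+\nu c)y$ locally uniformly. Then $s^{-2}(\lambda_s-E)$ converges by dominated convergence. ∎

For a function $z$ on $s(t+\mathbb Z)$, put $\|z\|_t^2=\langle(\nabla z)^2+(1+c)z^2\rangle_t$. Telescoping $z^2$ and applying Cauchy–Schwarz gives $\sup|z|\le\|z\|_t$. Hence
$$|\langle r_sz\rangle_t|\le e_s\|z\|_t. \tag{11}$$

**Lemma 7.**

*(a) Let $s_n\to0$, and let $z_n$ be functions on $s_n(t_n+\mathbb Z)$ with $\|z_n\|_{t_n}$ bounded and $\langle yz_n\rangle_{t_n}=0$. Along a subsequence, their piecewise-linear interpolants converge boundedly and locally uniformly to some $z\in\mathcal V$, and*
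$$\int yz=0,\qquad\langle z_n^2\rangle_{t_n}\to\|z\|^2,\qquad\liminf Q_{t_n}(z_n)\ge\mathcal E(z).$$

*(b) There is $\gamma_0>0$ such that, for small $s$ and all $t$, we have $Q_t(z)\ge\gamma_0\|z\|_t^2$ whenever $\|z\|_t<\infty$ and $\langle yz\rangle_t=0$.*

*Proof.* The interpolants are bounded in $H^1$, and their Dirichlet integrals equal $\langle(\nabla z_n)^2\rangle_{t_n}$. Pass to a subsequence that converges weakly in $H^1$ and locally uniformly. Riemann sums over bounded intervals then converge. The tails are controlled by
$$\langle z_n^2\mathbf 1_{|x|>R}\rangle_{t_n}\le A/c(R).$$
This proves the first two displayed claims. The third, and $z\in\mathcal V$, follow from weak lower semicontinuity of the Dirichlet integral, nonnegativity of $c$, and the uniform convergence $W_s-\lambda_s\to-E$.

For (b), first note that for small $s$,
$$Q_t(z)\ge\gamma\|z\|_t^2-A\langle z^2\rangle_t. \tag{12}$$
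We claim that also $Q_t(z)\ge\frac12(E_1-E)\langle z^2\rangle_t$ for small $s$ when $\langle yz\rangle_t=0$. Otherwise, take counterexamples with $s_n\to0$ and $\langle z_n^2\rangle_{t_n}=1$. Their norms are bounded by (12). Part (a) gives a unit vector $z\perp y$ with $\mathcal E(z)\le\frac12(E_1-E)$, contradicting (1). A convex combination of the claim and (12) proves (b). ∎

## Appendix D: Proof of Theorem 1

### A. The stability inequality

Let $w=\sqrt q$. For small $s$ we have $K_s(p)\le\frac34Is^2$, and always $\|w-y\|^2\le2$. So if $K_s(q)>Is^2$, then (3) holds with any $\gamma\le I/8$. Assume from now on that $K_s(q)\le Is^2$.

For almost every $t$, the norm $\|w\|_t$ is finite. Decompose
$$w(x)=m(x/s)\,y(x)+z(x),\qquad m(t)=\frac{\langle wy\rangle_t}{\langle p\rangle_t}\ge0.$$
Then $\langle yz\rangle_t=0$ and
$$\langle q\rangle_t=m(t)^2\langle p\rangle_t+\langle z^2\rangle_t. \tag{13}$$
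In particular, $\|m\|^2\le1+O(s^3)$. Summation by parts and $\int_0^1h_s=0$ give
$$Q(w)=\int_0^1(m^2-1)h_s\,dt+\int_0^1\big(Q_t(z)+2m(t)\langle r_sz\rangle_t\big)dt. \tag{14}$$
By (11), Lemma 7(b) and Young's inequality,
$$Q(w)\ge\int_0^1(m^2-1)h_s\,dt+\frac{\gamma_0}2\|z\|^2-Ae_s^2. \tag{15}$$

The intermediate shifts control $m$. Put $\bar w(t)=\langle q\rangle_t^{1/2}$, so that $\|\bar w\|=1$. For $\tau\in[0,1]$, the reverse triangle inequality on each lattice and (2) give
$$\|\bar w-T_\tau\bar w\|^2\le\|w-T_{s\tau}w\|^2\le Is^2/2.$$
Averaging over $\tau$ and using $0\le\int_0^1\bar w\le1$, we get
$$\|\bar w-1\|^2=2-2\int_0^1\bar w\le2-2\Big(\int_0^1\bar w\Big)^2\le Is^2/2.$$
By (13), $|\bar w(t)-m(t)\langle p\rangle_t^{1/2}|\le\langle z^2\rangle_t^{1/2}$. With Lemma 5, this gives
$$\|m-1\|\le A(s+\|z\|),\qquad\text{and hence}\qquad\|w-y\|\le A(s+\|z\|).$$

Both $\|h_s\|_\infty$ and $e_s$ are $O(s)$. So (15) yields
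$$Q(w)\ge\frac{\gamma_0}2\|z\|^2-As(s+\|z\|)\ge\gamma\|w-y\|^2-As^2.$$
Proposition 2 now gives (3), and Proposition 1 gives $G(s)\le As^4$.

We record a consequence for later use. Call a feasible $q$ *competitive* if $K_s(q)\le K_s(p)$. Since $m(t)-1=\langle(w-y)y\rangle_t/\langle p\rangle_t$, inequality (3) shows that, uniformly over competitive $q$,
$$\|w-y\|=O(s),\qquad\|m-1\|=O(s). \tag{16}$$

### B. The lower bound on the gap

We claim that, on $C_c^\infty$, the functional $\mathcal L$ is not a linear combination of $\psi\mapsto\int\psi$ and $\psi\mapsto\int c\psi$. Expanding its definition gives
$$-24\mathcal L(\psi)=\int\big(2\ell''+(\ell')^2\big)\psi''-2\ell'\big(\ell''+(\ell')^2\big)\psi'+\big((\ell')^4-(\ell'')^2\big)\psi.$$
Take $\psi=\chi^4$, where $\chi$ is a translate of a fixed nonnegative smooth bump. Then $|\psi'|\le A\chi^3$ and $|\psi''|\le A\chi^2$. As the bump moves to infinity, $X=\|\chi\ell'\|_{L^4}\to\infty$. Lemma 3(a) and Hölder's inequality give
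$$-24\mathcal L(\psi)\ge\tfrac34X^4-A(X^3+X^2),\qquad\int(1+c)\psi\le A(1+X^2).$$
This proves the claim.

Hence some $\psi\in C_c^\infty$ has $\int\psi=\int c\psi=0$ and $\mathcal L(\psi)<0$. All three functionals are invariant under reflection, so we may take $\psi$ even. After multiplying $\psi$ by a small positive number, $2\mathcal E(\psi/2y)+\mathcal L(\psi)<0$. Lemma 4, applied to the feasible PDF $p+s^2\psi$, gives $G(s)\ge\gamma s^6$. ∎

## Appendix E: Proofs of Propositions 3 and 4

### A. Proof of Proposition 3

Put $\mu=1+s\sqrt I\,g$. The equation for $\eta$ is $\int(c-C)(p+\eta\psi)\mu(x/s)\,dx=0$. By Lemma 5 and the bounded variation of $(c-C)\psi$, it reads
$$s\sqrt I\int_0^1g\Omega_s+O(s^4)+\eta\,(1+O(s^2))=0.$$
Therefore
$$\eta=-s\sqrt I\int_0^1g\Omega_s+O(s^4)=O(s^2),\qquad Z=\int_0^1\mu\langle p_\eta\rangle_t\,dt=1+O(s^4). \tag{17}$$
So $q_s$ is a positive, even, feasible PDF for small $s$.

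We show that the worst shift is $s$. For $\tau\in[0,1]$, write $D(q_s\|T_{s\tau}q_s)=F_1(s\tau)+F_2(\tau)$, where
$$F_1(a)=\int q_s\,(\ell_\eta-T_a\ell_\eta),\qquad F_2(\tau)=\frac1Z\int_0^1\langle p_\eta\rangle_t\,\mu(t)\log\frac{\mu(t)}{\mu(t-\tau)}\,dt.$$
The function $F_1$ is even, and $F_1''(a)=-\int q_sT_a\ell_\eta''=I+o(1)$ uniformly for $|a|\le s$. Thus, uniformly in $\tau$,
$$F_1(s)-F_1(s\tau)=(1+o(1))\frac{Is^2}2(1-\tau^2). \tag{18}$$

By periodicity, the logarithm in $F_2$ is $O(s(1-\tau))$. Replacing $\langle p_\eta\rangle_t/Z$ by 1 therefore changes $F_2$ by $O(s^4(1-\tau))$. Taylor's theorem gives, for positive $u,u'$ and some $\xi$ between them,
$$u\log\frac u{u'}=u-u'+\frac{(u-u')^2}{2\xi}. \tag{19}$$
Since $\|g-T_\tau g\|^2$ is the left side of (5), we obtain
$$F_2(\tau)=(1+O(s))\frac{Is^2}2\|g-T_\tau g\|^2+O(s^4(1-\tau))\le(\omega+o(1))\frac{Is^2}2(1-\tau^2).$$
As $\omega<1$ and $F_2(1)=0$, comparison with (18) shows that the maximum is at $\tau=1$.

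By evenness of $q_s$, Lemma 5 and (17),
$$K_s(q_s)=\frac{s^2}{2Z}\int_0^1\mu(t)\langle\nabla p_\eta\nabla\ell_\eta\rangle_t\,dt=d(s,\eta)+O(s^6).$$
Lemma 4 gives $d(s,\eta)=K_s(p)-2\theta s^2\eta+O(s^6)$. Substituting (17) completes the proof. ∎

### B. Proof of Proposition 4

Take $g(t)=\frac12\cos2\pi t$, which is allowed by Lemma 2. Then $\int_0^1g\Omega_s=\frac12\widehat{cp}(2\pi/s)$. Let $s=2\cdot3^{-n}$ and $\xi=2\pi/s=\pi3^n$. Integration by parts and the Riemann–Lebesgue lemma give
$$\xi\,\widehat{cp}(\xi)=-2\int_0^\infty\sin(\xi x)\,d(cp)=-2\,\mathbb E[p(X)\sin(\pi3^nX)]+o(1),$$
where $X$ has the Cantor distribution.

The ternary digits of $X$ are independent and uniform on $\{0,2\}$. So $3^nX$ is an even integer plus a Cantor variable that is independent of the first $n$ digits. Those digits determine $X$ to within $3^{-n}$. Hence the expectation tends to $\mathbb E[p(X)]\,\mathbb E[\sin\pi X]>0$. Thus $\int_0^1 g\Omega_s\le-\gamma s$ for large $n$, and Proposition 3 gives $G(s)\ge\gamma s^4$ along this sequence. ∎

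## Appendix F: Proofs of Section IV

### A. Proof of Theorem 2

By (1), the form $\mathcal E$ is equivalent to the squared norm of $\mathcal V$ on $\{z:\int yz=0\}$. So (6) has a unique maximizer $z^\star$, which is even by uniqueness. The problem is concave, and its constraint $\int cyz=0$ has a Lagrange multiplier $\nu$. That is,
$$\mathcal E(z)+2\int(U+\nu c)yz\ge-\kappa/2\qquad\text{for all }z\in\mathcal V\text{ with }\int yz=0. \tag{20}$$

*Achievability.* The functions $\psi/2y$ with $\psi\in C_c^\infty$ form a dense subspace of $\mathcal V$. A dense subspace meets a closed subspace of finite codimension densely. After symmetrizing, we can therefore approximate $z^\star$ by $z=\psi/2y$ with $\psi$ even and $\int\psi=\int c\psi=0$. Integration by parts gives $\mathcal L(\psi)=2\int U\psi=4\int Uyz$. By Lemma 4,
$$K_s(p)-K_s(p+s^2\psi)=2\Big(-2\int Uyz-\mathcal E(z)+o(1)\Big)s^6.$$
Thus $\liminf G(s)/s^6\ge\kappa$.

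*Converse.* Define $Q$ using the multiplier $\nu$. We claim that, uniformly over $t$ and over lattice functions with $\|z\|_t<\infty$ and $\langle yz\rangle_t=0$,
$$Q_t(z)+2s^{-2}\langle r_sz\rangle_t\ge-\kappa/2-o(1). \tag{21}$$
Otherwise, along some sequence $s_n\to0$, the left side stays below a number less than $-\kappa/2\le0$. Then (11), Lemma 7(b) and $e_s=O(s^2)$ show that $\|z_n\|_{t_n}$ is bounded. Lemmas 7(a) and 6(c) give a limit $z\perp y$ that violates (20). This proves (21).

By homogeneity, (21) implies that the second integral in (14) is at least $-(\kappa/2+o(1))s^4\|m\|^2$. For competitive $q$, the first integral is $O(s)\|h_s\|_\infty=o(s^4)$, by (16) and Lemma 6(c). Propositions 1 and 2 give $G(s)\le(\kappa+o(1))s^6$. Positivity of $\kappa$ follows from (4). ∎

### B. Proof of Proposition 5

By scaling, take $\sigma=1$. Then $\theta=1/4$, $p=\varphi$, $E_j-E=j$ and $y_j=H_jy/\sqrt{j!}$, where $H_j$ are the monic Hermite polynomials for $\varphi$. Here $U=-H_4/48$. By (1), the objective in (6) is maximized at $z=H_4y/192$, which satisfies both constraints. The maximum is $1/384$, so $\kappa=1/192$. Also $K_s(p)=s^2/2$, and the expansion follows from Theorem 2.

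Let $q=\varphi\cdot(1+\eta H_4)$ with $\eta=s^2/96$. Since $H_4\ge-6$, this is a positive PDF of unit variance for $s<4$. Under $\varphi$, the difference $H_4-T_aH_4$ has mean $-a^4$ and second moment $96a^2+O(a^4)$. By (19), for $|a|\le s$ and small $s$,
$$D(q\|T_aq)\le\frac{a^2}2-\eta a^4+\frac{\eta^2(96a^2+O(a^4))}{2(1-6\eta)}\le\frac{s^2}2-\frac{s^6}{192}+O(s^8).\qquad∎$$

### C. Proof of Theorem 3

*Achievability.* For strictly admissible $b$, Proposition 3 and (8) give
$$K_s(p)-K_s(q_s)=\Big(\theta\sqrt I\,\beta_\alpha\sum_k\frac{b_k}{k^{1+\alpha}}+o(1)\Big)s^{4+\alpha}.$$
Truncating an admissible sequence and shrinking it slightly makes it strictly admissible. So the sum can be made arbitrarily close to $\Lambda_\alpha$.

*Converse.* Take any sequence $s\to0$ and competitive PDFs $q$ with $K_s(q)\le K_s^\star+s^7$. Let $w$ and $m$ be as in Appendix D. By (16), the functions
$$g_s=\frac{2(m-1)}{s\sqrt I}$$
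are bounded in $L^2[0,1]$. Pass to a subsequence along which they converge weakly to some $g$. Put $\hat g_k=\int_0^1g(t)e^{-2\pi ikt}dt$ and $b_k=2\operatorname{Re}\hat g_k$. We show that $b$ is admissible.

Since $\langle wy\rangle_t=m(t)\langle p\rangle_t$, Lemma 5 gives, for each $k\ne0$,
$$\frac1s\int wy\,e^{-2\pi ikx/s}dx\to\frac{\sqrt I}2\hat g_k. \tag{22}$$
Fix $\tau\in[0,1]$ and let $f_s=(T_{-s\tau}w-w)/s$. By (2) and competitiveness, $\limsup\|f_s\|^2\le I/4$. Consider the unit vectors
$$\phi_0=2y'/\sqrt I,\qquad\phi_k=y\,e^{2\pi ikx/s}\quad(k\ne0).$$
By the Riemann–Lebesgue lemma, the Gram matrix of any fixed finite set of them tends to the identity.

Since $w\to y$ in $L^2$,
$$\int f_s\phi_0=\frac2{\sqrt I}\int w\,\frac{T_{s\tau}y'-y'}s\to-\frac{2\tau}{\sqrt I}\int yy''=\frac{\sqrt I}2\tau.$$
For $k\ne0$, a change of variables gives
$$\int f_s\overline{\phi_k}=\frac{e^{2\pi ik\tau}-1}s\int wy\,e^{-2\pi ikx/s}dx+e^{2\pi ik\tau}\int w\,\frac{T_{s\tau}y-y}s\,e^{-2\pi ikx/s}dx.$$
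The last integral tends to zero by the Riemann–Lebesgue lemma, because $w(T_{s\tau}y-y)/s\to-\tau yy'$ in $L^1$. The first term is handled by (22). Apply Bessel's inequality to finite sets of the $\phi_k$, pass to the limit in $s$, and then enlarge the sets. This gives
$$\tau^2+\sum_{k\ne0}|e^{2\pi ik\tau}-1|^2|\hat g_k|^2\le1.$$
The sum equals $\sum_{k\ge1}4|\hat g_k|^2(1-\cos2\pi k\tau)$, and $b_k^2\le4|\hat g_k|^2$. Hence (5) holds.

Finally, $m^2-1=s\sqrt I\,g_s+(m-1)^2$. By (8), (16) and Lemma 6(a),
$$\int_0^1(m^2-1)h_s=-\frac12\theta\sqrt I\,\beta_\alpha\Big(\sum_{k\ge1}\frac{b_k}{k^{1+\alpha}}+o(1)\Big)s^{2+\alpha}\ge-\frac12(\kappa_\alpha+o(1))s^{2+\alpha}.$$
Lemma 6(b) gives $e_s^2=o(s^{2+\alpha})$. So (15) and Proposition 2 yield $G(s)\le(\kappa_\alpha+o(1))s^{4+\alpha}$ along the subsequence. The original sequence was arbitrary, so this bound holds as $s\to0^+$. ∎
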